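\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}

\title{A Last-Exit Proof of Mean-Square Boundedness for Cyber-Physical Systems with Controller Switching, Re-Initialization, and Independent Attack Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cyber-physical system (CPS) can be defended by rotating among several controllers and re-initializing each one after use. Fu, Krishnamurthy, and Khorrami showed that this defense keeps the expected Lyapunov function bounded if a one-cycle growth factor has mean less than one. Their setting has bounded inputs and disturbances, two Lyapunov inequalities, and, implicitly, independent and identically distributed attack times. Their proof carries the effect of the inputs through each phase of a cycle. This paper gives a simpler proof in the same setting. Above a fixed level, the logarithm of the Lyapunov function obeys a growth bound that contains no input terms. One integration from the last visit to that level and one geometric series give an explicit bound that is valid at all times. The same argument yields their other three boundedness conditions. A scalar example shows that independence cannot simply be omitted.
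\end{abstract}

\noindent\emph{Key words:} Cyber-Physical System; Switching Strategy; Re-Initialization; Mean-Square Boundedness; Last-Exit Time.

\section{Introduction}

An attacker who gains access to a controller of a cyber-physical system (CPS) can steer the physical process. Restarting the controller evicts the attacker \cite{Abdi,Arroyo}, but it leaves the process without feedback for a while. Switching among redundant controllers limits the influence of any one of them \cite{KK21}. Fu, Krishnamurthy, and Khorrami \cite{FKK} combined these two defenses with an anomaly detector. Their main result \cite[Theorem~3]{FKK} states that, with bounded inputs and under the assumptions recalled in Sec.~\ref{sec:model}, a rotation of $n$ controllers keeps the CPS mean-square bounded if
\[
\E\big[e^{-(\lambda+\lambda_a)t_a+\lambda_a t_r/(n-1)}\big]<1 .
\]
Here $t_a$ is the random time for which a controller works correctly, drawn afresh at each use, and $t_r$ is the re-initialization time. The constants $\lambda$ and $\lambda_a$ are decay and growth rates of a Lyapunov function $V$.

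The proof in \cite{FKK}, which is the only proof of this result known to us, first uses Young's inequality to turn the inputs into additive terms. It then applies Gr\"onwall's inequality to each phase of a cycle and composes the estimates into an affine recursion. The closest general results take similar routes. Chatterjee and Liberzon \cite[Theorem~8]{CL} iterate such a recursion for a class of semi-Markov switching signals, obtaining a bound at the switching instants. They point out the difficulty of passing from those instants to a fixed time. Bena\"im et al.\ \cite{BLMZ} obtain moment bounds under Markov switching from Gr\"onwall's inequality and an estimate of the resulting convolution. Ogura and Martin \cite{OM} characterize the mean stability of undisturbed linear systems with regenerative switching by sampling once per cycle and then interpolating.

Our proof fixes a time $t$ and looks back to the last moment at which $V$ was at a threshold. Whatever the inputs did before that moment is irrelevant. After it, their effect is absorbed by the slack already present in $\lambda$ and $\lambda_a$. Hence there are no additive terms to propagate, no recursion to solve, and no interpolation between sampling times.

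The ingredients are classical. The threshold form of a Lyapunov inequality comes from input-to-state stability \cite{SW}. It was applied to random switching in \cite[Theorem~5]{CL}, where successive entry and exit times give a bound on each excursion separately. Decomposing at the last visit to a threshold is the method of Pemantle and Rosenthal \cite{PR} for sequences with negative drift, and Chatterjee and Pal \cite{CP} use excursions to bound discrete-time stochastic hybrid systems. Reading a process backward from the present goes back to the queueing work of Lindley \cite{Lindley} and Loynes \cite{Loynes}, and summing exponential moments over the possible starting points is also standard there \cite{Chang}. What this paper adds is the observation that these ideas reduce the analysis of \cite{FKK} to one pathwise inequality. No result of the cited papers is used in the proofs.

The contribution consists of 1) a short proof of the main theorem of \cite{FKK} with an explicit bound for all $t\ge0$, and 2) proofs of its other three theorems from the same inequality. Our theorems are numbered as in \cite{FKK}. Sec.~\ref{sec:model} recalls the models, and Sec.~\ref{sec:strategy} recalls the switching strategy. Sec.~\ref{sec:analysis} contains the proofs. Sec.~\ref{sec:example} uses an example to justify our reading of the statements, and Sec.~\ref{sec:conclusion} concludes.

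\section{Models of the CPS, the Attacker, and the Defender}
\label{sec:model}

\subsection{The Dynamics and the Lyapunov Assumptions}

Following \cite{FKK}, consider
\begin{equation}
\dot x=f(x,u,w),\qquad |u|\le u_{max},\quad |w|\le w_{max},
\label{eq:cps}
\end{equation}
with state $x$, control input $u$, disturbance $w$, positive constants $u_{max}$ and $w_{max}$, and a given initial state. Trajectories are locally absolutely continuous on $[0,\infty)$, and differential inequalities are understood almost everywhere. A control law $u_c$ and a continuously differentiable function $V\ge0$ are given, and $V(t)$ abbreviates $V(x(t))$.

\begin{assumption}\label{a1}
When $u=u_c(x)$,
\[
\dot V\le-\alpha(|x|)+\beta_1(|x|)\mu_1(|w|).
\]
Here $\alpha\in\mathcal K_\infty$, $\mu_1\in\mathcal K$, and $\beta_1\ge0$. For positive constants $\underline\alpha,\overline\alpha,\overline\beta_1$, we have $\underline\alpha V\le\alpha(|x|)\le\overline\alpha V$ and $\beta_1^2(|x|)\le\overline\beta_1\alpha(|x|)$.
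\end{assumption}

\begin{assumption}\label{a2}
For every input $u$,
\[
\dot V\le\gamma_1(|x|)+\gamma_2(|x|)\gamma_u(|u|)+\beta_2(|x|)\mu_2(|w|).
\]
Here $\gamma_u,\mu_2\in\mathcal K$ and $\gamma_2,\beta_2\ge0$. For a real constant $\overline\gamma_1$ and positive constants $\overline\gamma_2,\overline\beta_2$, we have $\gamma_1(|x|)\le\overline\gamma_1V$, $\gamma_2^2(|x|)\le\overline\gamma_2V$, and $\beta_2^2(|x|)\le\overline\beta_2V$.
\end{assumption}

\textbf{Rates}: As in \cite{FKK}, choose any $\epsilon>\overline\beta_1\overline\alpha/\underline\alpha$ and any $\epsilon_a,\epsilon_b>0$, and set
\[
\lambda=\underline\alpha-\frac{\overline\beta_1\overline\alpha}{\epsilon}>0,\qquad
\lambda_a=\overline\gamma_1+\frac{\overline\gamma_2}{\epsilon_a}+\frac{\overline\beta_2}{\epsilon_b}.
\]
The rate $\lambda_a$ may have either sign. Both rates leave some slack:
\[
\delta=\min\{\underline\alpha-\lambda,\ \lambda_a-\overline\gamma_1\}>0 .
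\]

\textbf{Threshold}: In each assumption, the terms containing $u$ or $w$ add up to at most $b\sqrt V$, where
\[
b=\max\Big\{(\overline\beta_1\overline\alpha)^{1/2}\mu_1(w_{max}),\ \
\overline\gamma_2^{1/2}\gamma_u(u_{max})+\overline\beta_2^{1/2}\mu_2(w_{max})\Big\}>0 .
\]
Our bounds are expressed through $R=\max\{V(0),(b/\delta)^2\}$ and $L=\max\{\lambda_a,0\}$.

\subsection{The Attack Model}

A controller is engaged for at most $T_0>0$ time units. It is first authenticated for a fixed time $t_c\in[0,T_0]$, during which $u=0$. It then applies $u_c(x)$ for a duration
\[
t_a=\min\{t_a',\,T_0-t_c\},
\]
where $t_a'$ is the time the attacker needs to compromise it. As in the proofs of \cite{FKK}, this duration is counted from the end of authentication. A compromised controller may output any signal with $|u|\le u_{max}$.

\begin{assumption}\label{a3}
The attack times $t_a'\ge0$ of successive engagements are independent and identically distributed (i.i.d.).
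\end{assumption}

\subsection{The Defense Model}

\textbf{Re-initialization}: A single controller is reset after each engagement of length $T_0$. The reset removes the attacker and takes a fixed time $t_r>0$, during which $u=0$.

\textbf{Anomaly Detector}: A detector needs a time $t_d'\ge0$ to notice a compromise. If it is added to the single-controller defense, an alarm starts the reset early. The compromise then lasts $t_d=\min\{t_d',\,T_0-t_c-t_a\}$.

\begin{assumption}\label{a4}
The pairs $(t_a',t_d')$ of successive engagements are i.i.d. The two entries of a pair may be dependent.
\end{assumption}

\textbf{Goal}: The CPS is \emph{mean-square bounded} if $\sup_{t\ge0}\E[V(t)]<\infty$.

\begin{remark}\label{rem:reading}
Two conventions of \cite{FKK} are made explicit here. First, its assumptions only call $t_a'$ and $t_d'$ random variables. Its proof treats them as fresh draws, since it uses the same law in every cycle and takes the starting value of $V$ outside the expectation. Second, it writes the goal as $\lim_{t\to\infty}\E[V(t)]<\infty$, which has to be read as a bound because the limit need not exist. Sec.~\ref{sec:example} shows that the main theorem is false if either convention is simply dropped.
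\end{remark}

\section{The Switching Strategy and Its Cycles}
\label{sec:strategy}

The strategy of \cite[Alg.~1]{FKK} engages $n\ge2$ controllers in cyclic order, each for $T_0=t_r/(n-1)$. A controller is re-initialized while the other $n-1$ take their turns, so it is ready when its own turn comes. An alarm sets $u=0$ until the next scheduled switch. As in \cite{FKK}, a false alarm is counted as an attack.

Each of the three defenses divides time into consecutive \emph{cycles}, starting at $t=0$. Cycle $j\ge1$ has length $\tau_j$ and contains a designated set of \emph{protected} times, of total length $h_j$, at which $u=u_c(x)$. About the remaining times we use only that $|u|\le u_{max}$.
\begin{center}
\begin{tabular}{lcc}
\hline
Defense & $\tau_j$ & $h_j$\\
\hline
Re-initialization & $T_0+t_r$ & $t_a$\\
Re-initialization with detector & $t_c+t_a+t_d+t_r$ & $t_a$\\
Switching, with or without detector & $t_r/(n-1)$ & $t_a$\\
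\hline
\end{tabular}
\end{center}
Let $a(s)=-\lambda$ at protected times and $a(s)=\lambda_a$ at all other times, so that $a\le L$. The \emph{growth factor} of cycle $j$ is
\begin{equation}
M_j=\exp\Big(\int_{\text{cycle }j}a(s)\,ds\Big)=e^{-(\lambda+\lambda_a)h_j+\lambda_a\tau_j}.
\label{eq:M}
\end{equation}

\section{Analysis of the Defenses}
\label{sec:analysis}

\subsection{Performance of Periodic Defenses}

\begin{thm}\label{t1}
Let Assumptions~\ref{a1} and \ref{a2} hold. Suppose that all cycles have the same deterministic length $T$ and that the $h_j$ are i.i.d. If $\rho=\E[M_1]<1$, then
\begin{equation}
\E[V(t)]\le\frac{Re^{2LT}}{1-\rho}\qquad\text{for all }t\ge0 .
\label{eq:bound}
\end{equation}
In particular, under Assumptions~\ref{a1}--\ref{a3}, the re-initialization defense keeps the CPS mean-square bounded if $\E[e^{-(\lambda+\lambda_a)t_a+\lambda_a(T_0+t_r)}]<1$.
\end{thm}

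\begin{proof}
Assumption~\ref{a1} at protected times and Assumption~\ref{a2} at all other times give $\dot V\le(a-\delta)V+b\sqrt V$. Hence $\dot V\le aV$ whenever $V\ge R$.

Fix $t$, and let $N$ be the number of cycles completed by time $t$. Consider a realization with $V(t)>R$. Since $V(0)\le R$, there is a last time $\sigma<t$ at which $V(\sigma)=R$. On $[\sigma,t]$ we have $V\ge R$ and thus $(\ln V)'\le a$, so
\[
V(t)\le R\exp\Big(\int_\sigma^t a(s)\,ds\Big).
\]
The interval $[\sigma,t]$ consists of the last $m$ completed cycles, for some $0\le m\le N$, and at most two partial cycles. Each partial cycle contributes a factor of at most $e^{LT}$. Summing over all possible $m$ gives
\begin{equation}
V(t)\le Re^{2LT}\sum_{m=0}^{N}M_NM_{N-1}\cdots M_{N-m+1}.
\label{eq:path}
\end{equation}
The term $m=0$ is the empty product $1$, so \eqref{eq:path} also holds when $V(t)\le R$.

Finally, $N=\lfloor t/T\rfloor$ is deterministic, so the $m$th term has mean $\rho^m$ by independence. Taking expectations in \eqref{eq:path} gives \eqref{eq:bound}.
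\end{proof}

\begin{remark}
The time $\sigma$ need not be a stopping time. This is harmless because $\sigma$ has disappeared from \eqref{eq:path} before any expectation is taken. The sum in \eqref{eq:path} depends only on the timing of the cycles. The disturbance and the attacker's signal may therefore depend on the state and on all attack times, and $t_a$ need not have a density.
\end{remark}

\begin{remark}
The i.i.d.\ hypothesis enters only in the last step. In Theorem~\ref{t1} it can be replaced by $\E[M_j\mid M_1,\dots,M_{j-1}]\le\rho<1$ for all $j$, since successive conditioning then bounds the mean of the $m$th term by $\rho^m$.
\end{remark}

\subsection{Performance of Re-Initialization with Anomaly Detection}

With a single controller and a detector, the cycle lengths are random, and so is $N$. The proof for this case is not written out in \cite{FKK}. We handle it by reversing the order of the completed cycles, as in the duality argument for random walks \cite[Ch.~XII]{Feller}. The main theorem does not need this step.

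\begin{thm}\label{t2}
Let Assumptions~\ref{a1}--\ref{a4} hold for the re-initialization defense with a detector. If
\[
\rho=\E\big[e^{-\lambda t_a+\lambda_a(t_d+t_r+t_c)}\big]<1,
\]
then \eqref{eq:bound} holds with $T=T_0+t_r$, and the CPS is mean-square bounded.
\end{thm}

\begin{proof}
Here $\E[M_1]=\rho$ and $t_r\le\tau_j\le T$, so $N$ is finite. Inequality \eqref{eq:path} still holds, because its derivation used only that no cycle is longer than $T$. Fix $k\ge0$ and reverse the order of the first $k$ terms of the i.i.d.\ sequence $(\tau_j,h_j)$. This changes neither the law of the sequence nor the event
\[
\{N=k\}=\{\tau_1+\dots+\tau_k\le t<\tau_1+\dots+\tau_{k+1}\}.
\]
Therefore
\[
\E\Big[\mathbf 1_{\{N=k\}}\sum_{m=0}^kM_k\cdots M_{k-m+1}\Big]
=\E\Big[\mathbf 1_{\{N=k\}}\sum_{m=0}^kM_1\cdots M_m\Big].
\]
Extend the sum on the right to all $m\ge0$ and add over $k$. The mean of the sum in \eqref{eq:path} is then at most $\sum_{m\ge0}\E[M_1\cdots M_m]=1/(1-\rho)$.
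\end{proof}

\subsection{Performance of the Switching Strategy}

\begin{thm}[Main theorem of \cite{FKK}]\label{t3}
Let Assumptions~\ref{a1}--\ref{a3} hold for the switching strategy with $n\ge2$ controllers, and let $t_a=\min\{t_a',\frac{t_r}{n-1}-t_c\}$. If
\begin{equation}
\rho=\E\big[e^{-(\lambda+\lambda_a)t_a+\lambda_a\frac{t_r}{n-1}}\big]
\label{eq:rho}
\end{equation}
is less than one, then the CPS is mean-square bounded, whether or not the attacks are detected. Specifically, $\E[V(t)]\le Re^{2Lt_r/(n-1)}/(1-\rho)$ for all $t\ge0$.
\end{thm}

\begin{proof}
This is Theorem~\ref{t1} with $T=t_r/(n-1)$ and with $h_j$ the value of $t_a$ in the $j$th engagement. An alarm changes $u$ only at unprotected times.
\end{proof}

\subsection{Controllers That Never Finish Re-Initialization}

\begin{thm}\label{t4}
Let Assumptions~\ref{a1}--\ref{a3} hold for the switching strategy, with $T_0=t_r/(n-1)$ and $\rho$ given by \eqref{eq:rho}. Suppose that a fixed set of $n_1$ controllers re-initialize in time $t_r$, while the others never finish and output zero in their later turns. The CPS is mean-square bounded if $D=\lambda_aT_0-\ln\rho$ is nonzero and
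\begin{equation}
n_1>\frac{\lambda_a nT_0}{D}.
\label{eq:n1}
\end{equation}
When $t_a\equiv T_0$, this condition reads $n_1>\lambda_an/(\lambda+\lambda_a)$.
\end{thm}

\begin{proof}
Take a full rotation, of length $nT_0$, as one cycle. Designate as protected only the intervals in which one of the $n_1$ recovering controllers works correctly. The protected lengths of these cycles are i.i.d., and the mean growth factor is
\[
\rho^{n_1}e^{\lambda_aT_0(n-n_1)}=e^{\lambda_anT_0-n_1D}.
\]
If $D>0$, this is less than one by \eqref{eq:n1}. If $D<0$, the identity $D=-\ln\E[e^{-(\lambda+\lambda_a)t_a}]$ forces $\lambda_a<-\lambda$. Then $a\le-\lambda<0$ at all times, and the mean growth factor is again less than one. Theorem~\ref{t1} applies in both cases. For $t_a\equiv T_0$ we have $D=(\lambda+\lambda_a)T_0$.
\end{proof}

\section{Example of a Scalar System}
\label{sec:example}

This section supports Remark~\ref{rem:reading} and is not used in the proofs. Consider
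\[
\dot x=x\cos(2\pi u)+w,\qquad x(0)=1,\qquad u_c\equiv\tfrac12,\qquad u_{max}=w_{max}=1,
\]
where a compromised controller outputs $u=1$. Then $\dot x=-x+w$ at protected times and $\dot x=x+w$ at all other times.

\textbf{Parameters}: Take $V=x^2$, $\alpha(r)=\gamma_1(r)=2r^2$, $\beta_1(r)=\beta_2(r)=2r$, $\gamma_2=0$, and $\mu_1(r)=\mu_2(r)=\gamma_u(r)=r$. Assumptions~\ref{a1} and \ref{a2} hold with $\underline\alpha=\overline\alpha=\overline\beta_1=\overline\gamma_1=2$, $\overline\gamma_2=1$, and $\overline\beta_2=4$. The choice $(\epsilon,\epsilon_a,\epsilon_b)=(8,4,16)$ gives $\lambda=3/2$ and $\lambda_a=5/2$. For the switching strategy with $n=2$, $t_r=1$, and $t_c=1/4$, we get $\rho=\E[e^{5/2-4t_a}]$.

\textbf{Dependent Attack Times}: Let $w\equiv0$. Draw $t_a$ once and reuse it in every cycle, with $t_a=0$ with probability $0.01$ and $t_a=3/4$ otherwise. Then $\rho=0.01e^{5/2}+0.99e^{-1/2}<0.73$, but $\E[V(t)]\ge0.01e^{2t}$. The condition $\rho<1$ is therefore insufficient without a hypothesis on the joint law of the attack times.

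\textbf{Absence of a Limit}: Let $w\equiv1$ and $t_a\equiv3/4$. Then $\rho=e^{-1/2}$, so the deterministic function $V(t)$ is bounded by Theorem~\ref{t3}. However, $x\ge1$ at all times, so $x$ rises by at least $1/2$ during every authentication. Hence $\E[V(t)]$ does not converge.

\section{Conclusion}
\label{sec:conclusion}

Under the Lyapunov assumptions of \cite{FKK}, with bounded inputs and i.i.d.\ attack and detection times, all four boundedness conditions of that paper follow from the pathwise inequality \eqref{eq:path}. The inequality comes from one integration of $(\ln V)'$, starting at the last visit to a threshold. Its expectation is a geometric series when the cycle length is fixed, and a reversal of the completed cycles gives the same bound when the length is random.

\begin{thebibliography}{99}

\bibitem{Abdi}
F.~Abdi, C.-Y. Chen, M.~Hasan, S.~Liu, S.~Mohan, and M.~Caccamo.
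Guaranteed physical security with restart-based design for cyber-physical systems.
In \emph{ACM/IEEE International Conference on Cyber-Physical Systems}, pages 10--21, 2018.

\bibitem{Arroyo}
M.~A. Arroyo, M.~T.~I. Ziad, H.~Kobayashi, J.~Yang, and S.~Sethumadhavan.
YOLO: frequently resetting cyber-physical systems for security.
In \emph{Autonomous Systems: Sensors, Processing, and Security for Vehicles and Infrastructure}, volume 11009, pages 166--183, 2019.

\bibitem{BLMZ}
M.~Bena\"im, S.~Le~Borgne, F.~Malrieu, and P.-A. Zitt.
Quantitative ergodicity for some switched dynamical systems.
arXiv:1204.1922, 2012.

\bibitem{Chang}
C.-S. Chang.
Stability, queue length, and delay of deterministic and stochastic queueing networks.
\emph{IEEE Transactions on Automatic Control}, 39(5):913--931, 1994.

\bibitem{CL}
D.~Chatterjee and D.~Liberzon.
Towards ISS disturbance attenuation for randomly switched systems.
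In \emph{IEEE Conference on Decision and Control}, 2007. arXiv:0711.3525.

\bibitem{CP}
D.~Chatterjee and S.~Pal.
An excursion-theoretic approach to stability of discrete-time stochastic hybrid systems.
arXiv:0901.2269, 2009.

\bibitem{Feller}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, volume~II.
Wiley, second edition, 1971.

\bibitem{FKK}
H.~Fu, P.~Krishnamurthy, and F.~Khorrami.
Combining switching mechanism with re-initialization and anomaly detection for resiliency of cyber-physical systems.
arXiv:2409.14259, 2024.

\bibitem{KK21}
P.~Krishnamurthy and F.~Khorrami.
Resilient redundancy-based control of cyber-physical systems through adaptive randomized switching.
\emph{Systems \& Control Letters}, 158:105066, 2021.

\bibitem{Lindley}
D.~V. Lindley.
The theory of queues with a single server.
\emph{Proceedings of the Cambridge Philosophical Society}, 48:277--289, 1952.

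\bibitem{Loynes}
R.~M. Loynes.
The stability of a queue with non-independent inter-arrival and service times.
\emph{Proceedings of the Cambridge Philosophical Society}, 58:497--520, 1962.

\bibitem{OM}
M.~Ogura and C.~F. Martin.
Stability analysis of linear systems subject to regenerative switchings.
arXiv:1403.6764, 2014.

\bibitem{PR}
R.~Pemantle and J.~S. Rosenthal.
Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$.
\emph{Stochastic Processes and their Applications}, 82:143--155, 1999. arXiv:math/0404093.

\bibitem{SW}
E.~D. Sontag and Y.~Wang.
On characterizations of the input-to-state stability property.
\emph{Systems \& Control Letters}, 24:351--359, 1995.

\end{thebibliography}

\end{document}
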